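\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Rp}{\mathbb{R}_{\geq0}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cav}{cav}

\begin{document}

\begin{abstract}
In this paper, we determine what the gains and levels of local control barrier functions imply about the safety of a network of partially-observed stochastic control systems (POMDPs), when the noises of different subsystems may be arbitrarily dependent. For arbitrary $\mathcal K_\infty$ gains, in max or sum form, a recursion on scalar functions yields a time-varying control barrier function of the network. It needs no small-gain or concavity assumption, and it bounds the probability that at least $m$ subsystems are simultaneously unsafe within a finite horizon. For $m=1$ and convex gains, linear ones included, this bound \emph{equals} the worst-case probability, for every interconnection graph and every horizon. For concave gains in sum form, the worst case for every $m$ is the value of a convex program. In contrast, for linear gains in max form and the event that all subsystems are unsafe, it is NP-hard to distinguish a worst-case probability of one from an arbitrarily small constant. These results replace the max-type composition theorem of Jahanshahi, Lavaei and Zamani, which does not hold as stated. We apply them to the certificates reported there for a vehicle platoon.
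\end{abstract}

\title[Optimal Composition of Safety Certificates for Networks of POMDPs]{Optimal Composition of Safety Certificates for Networks of POMDPs with Arbitrarily Dependent Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Vehicle platoons, power networks and similar engineered systems consist of many noisy components whose states are measured only in part. Barrier functions certify the safety of stochastic systems without gridding the state space \cite{Kus67,PJP07}, but the search for one becomes impractical as the dimension grows. Compositional methods therefore compute a local barrier function $\B_i$ and a controller for each subsystem, and deduce a guarantee for the network from the gains and levels of these functions.

For networks of POMDPs, Jahanshahi, Lavaei and Zamani \cite[Theorem 5.2]{JLZ21} propose the combination $\max_i\sigma_i^{-1}(\B_i)$, modelled on deterministic small-gain theory \cite{DRW10}. They assume a cyclic small-gain condition and concavity of $\max_i\sigma_i^{-1}$. Their unsafe set is a product, so the network counts as unsafe only when all $N$ subsystems are unsafe at once. The same rule appears for fully observed networks in \cite{ALZ22}. The proof in \cite{JLZ21} bounds the expectation of a maximum by the maximum of the expectations. That inequality goes the other way, as noted for switching systems in \cite[Remark 3]{ADGR26}, and Example~\ref{ex:fail} shows that the theorem fails as stated.

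Fixed weighted sums of the $\B_i$ avoid this difficulty. They require a sum-type small-gain condition with linear or nearly linear gains \cite{NSZ22,ZASL24}, or a dissipativity inequality \cite{ALZ21}. Vector-valued and time-varying certificates have been developed for single systems \cite{FCX20,MLL26}. To our knowledge, none of these works identifies the best guarantee that coupled local certificates imply.

We address that question. Let $\risk_m(T)$ be the supremum, over all networks with given gains and levels, of the probability that at least $m$ subsystems are simultaneously unsafe by time $T$. No valid rule based on these data can give a smaller bound. Our main result, Theorem~\ref{thm:main}, constructs a barrier function for every $m$ and arbitrary gains, with neither the small-gain nor the concavity assumption. If $m=1$ and each gain $\kappa$ has $\kappa(s)/s$ nondecreasing, its bound is exactly $\risk_1(T)$. For linear gains, each step of the construction takes a number of operations linear in the size of the network. Corollary~\ref{cor:sg} extracts the sharp small-gain condition from this formula. Theorem~\ref{thm:all} characterizes $\risk_m(T)$ in general, and reduces it to a convex program for concave gains in sum form. Theorem~\ref{thm:hard} shows that the restrictions in these results reflect computational obstacles. The following table shows how the exact value is obtained in each case.
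\begin{center}
\begin{tabular}{lll}
\toprule
Local inequalities & $m=1$ & $m=N$\\
\midrule
sum form, concave gains & convex program & convex program\\
sum form, convex gains & explicit recursion & NP-hard\\
max form, linear or convex gains & explicit recursion & NP-hard\\
max form, concave gains & NP-hard & NP-hard\\
\bottomrule
\end{tabular}
\end{center}
As in the model of \cite{JLZ21}, the noises of different subsystems need not be independent. Our bounds hold in particular for independent noises, but we do not claim that they are optimal within that smaller class.

Several tools are borrowed. Iterated concave envelopes as a route to sharp martingale inequalities go back to Dubins and Savage and to Burkholder; see \cite{BN14}. Making events disjoint in order to attain a union bound is also classical \cite{LR76}. Our main contribution is that, for the gain operators of small-gain theory and under the conditions above, the $N$-dimensional envelopes are described exactly by $N+1$ numbers per time step.

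\section{Preliminaries and Problem Definition}
\subsection{Preliminaries}
The sets and maps in our models are Borel. The least concave majorant of $F:\Rp^n\to[0,1]$ is
\begin{equation}\label{eq:cav}
\cav F(g)=\sup\big\{\EE F(Y): Y\in\Rp^n\text{ takes finitely many values},\ \EE Y=g\big\}.
\end{equation}
A concave $V:\Rp^n\to[0,1]$ is nondecreasing, because it is bounded below on every ray. It is Borel, because it is continuous on the relative interior of each face of the orthant. It satisfies Jensen's inequality even if it jumps at the boundary: an integrable $Y\geq0$ lies almost surely in the face whose relative interior contains $\EE Y$, and on that face $V$ has a supergradient at $\EE Y$.

\subsection{Notation}
Vector inequalities are componentwise, $\ee_j$ is the $j$th unit vector, $\one_A$ is the indicator of $A$, and $\|\cdot\|$ is the infinity norm. We set $s/\infty=0$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\Rp$. A function $\kappa$ is \emph{star-shaped} if $\kappa(s)/s$ is nondecreasing on $(0,\infty)$. The zero function and all convex $\mathcal K_\infty$ functions are star-shaped.

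\subsection{Partially-Observed Stochastic Control Systems}
For $i=1,\dots,N$, a subsystem and its estimator are given by
\begin{align*}
\Sigma_i:\quad&x_i(k+1)=f_i\big(x_i(k),\upsilon_i(k),w_i(k),\varsigma_{1_i}(k)\big),\\
&y_{1_i}(k)=h_{1_i}(x_i(k)),\qquad y_{2_i}(k)=h_{2_i}\big(x_i(k),\varsigma_{2_i}(k)\big),\\
\widehat\Sigma_i:\quad&\hat x_i(k+1)=\hat f_i\big(\hat x_i(k),\upsilon_i(k),\hat w_i(k),y_{2_i}(k)\big).
\end{align*}
Here $x_i,\hat x_i\in X_i\subseteq\mathbb R^{n_i}$ are the state and its estimate, $\upsilon_i$ is the control input, $y_{1_i}$ is the internal output, and $y_{2_i}$ is the measurement. The internal inputs $w_i=(w_{ij})_{j\in\mathcal N_i}$ and $\hat w_i=(\hat w_{ij})_{j\in\mathcal N_i}$ come from a set $\mathcal N_i\not\ni i$ of neighbours. The vectors $(\varsigma_{1_i}(k),\varsigma_{2_i}(k))_{i\leq N}$ are i.i.d.\ in $k$, with an arbitrary joint law across subsystems. Each subsystem has an initial set $X_{a_i}$ and an unsafe set $X_{b_i}$. We write $z_i=(x_i,\hat x_i)$, and $z_i^+$ for its random successor.

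Given $T\geq1$ and $m\in\{1,\dots,N\}$, the problem is to bound, as tightly as possible, the probability that the network visits
\[
X_b^m:=\{x: x_i\in X_{b_i}\text{ for at least $m$ indices }i\}
\]
by time $T$, when $x(0),\hat x(0)\in X_a:=\prod_iX_{a_i}$. The unsafe set of \cite{JLZ21} is the smallest of these sets, $X_b^N$. Avoiding $X_b^1$ means that every subsystem stays safe.

\section{(Local) Control Barrier Functions}
Fix constants $\psi_i\geq0$ and gains $\kappa_{ij}\in\mathcal K_\infty\cup\{0\}$, with $\kappa_{ij}=0$ for $j\notin\mathcal N_i\cup\{i\}$. The \emph{gain operator} $\Gamma:\Rp^N\to\Rp^N$ is in \emph{max form} or in \emph{sum form} if, respectively,
\[
\Gamma_i(r)=\max\Big\{\psi_i,\max_j\kappa_{ij}(r_j)\Big\}
\qquad\text{or}\qquad
\Gamma_i(r)=\psi_i+\sum_j\kappa_{ij}(r_j).
\]
In both cases $\Gamma$ is continuous and nondecreasing, and $\Gamma(0)=\psi$. For linear gains we write $\kappa_{ij}(s)=K_{ij}s$.

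\begin{definition}\label{def:lcbf}
Let $\alpha_1,\dots,\alpha_N\in\mathcal K_\infty$, $\gamma_i\geq0$ and $\lambda_i\in(0,\infty]$. A function $\B_i:X_i\times X_i\to\Rp$ is a \emph{local control barrier function} (LCBF) with controller $\eta_i$ if
\begin{itemize}
\item $\B_i(z_i)\geq\alpha_i\big(\|[h_{1_i}(x_i);h_{1_i}(\hat x_i)]\|^2\big)$ for all $z_i$;
\item $\B_i\leq\gamma_i$ on $X_{a_i}\times X_{a_i}$, and $\B_i\geq\lambda_i$ on $X_{b_i}\times X_i$;
\item for all $z_i,w_i,\hat w_i$, the input $\upsilon_i=\eta_i(\hat x_i,\hat w_i)$ gives $\EE\,\B_i(z_i^+)\leq\Gamma_i(r)$, where $r_i=\B_i(z_i)$ and $r_j=\alpha_j(\|[w_{ij};\hat w_{ij}]\|^2)$ for $j\in\mathcal N_i$.
\end{itemize}
\end{definition}

The LCBFs of \cite[Definition 3.1]{JLZ21} correspond to the max form with $\kappa_{ii}(s)=\bar\kappa_is$ and $\kappa_{ij}=\rho_i\circ\alpha_j^{-1}$. The one-step inequalities of \cite{ZASL24} are of sum form with linear gains. The value $\lambda_i=\infty$ describes a subsystem with no unsafe states.

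For the network, with state $z=(z_1,\dots,z_N)$, we let the certificate depend on time. The controllers remain the stationary local controllers $\eta_i$.

\begin{definition}\label{def:cbf}
Nonnegative functions $\B^0,\dots,\B^T$ of $z$ form a \emph{control barrier function} (CBF) for $X_b^m$ with bound $\delta$ if
\begin{itemize}
\item $\B^0(z)\leq\delta$ whenever $x,\hat x\in X_a$;
\item $\B^k(z)\geq1$ whenever $x\in X_b^m$ and $0\leq k\leq T$;
\item $\EE\,\B^{k+1}(z^+)\leq\B^k(z)$ in closed loop, for all $z$ and $0\leq k<T$.
\end{itemize}
\end{definition}

Then $\B^k(z(k))$ is a nonnegative supermartingale. By the maximal inequality for such processes \cite{Kus67}, it reaches $1$ with probability at most its initial value. Hence
\begin{equation}\label{eq:ville}
\PP\big[x(k)\in X_b^m\text{ for some }k\leq T\big]\leq\delta\qquad\text{whenever }x(0),\hat x(0)\in X_a.
\end{equation}

\section{Interconnected POMDP}
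The interconnection is defined by $w_{ij}=h_{1_{ji}}(x_j)$ and $\hat w_{ij}=h_{1_{ji}}(\hat x_j)$, where $h_{1_{ji}}$ is the block of $h_{1_j}$ sent to subsystem $i$. Let $\beta(k)=(\B_i(z_i(k)))_{i\leq N}$, and let $\mathcal F_k$ be generated by the noises before time $k$. The first condition of Definition~\ref{def:lcbf} gives $r_j\leq\B_j(z_j)$. Therefore
\begin{equation}\label{eq:drift}
\beta(0)\leq\gamma,\qquad\EE[\beta(k+1)\mid\mathcal F_k]\leq\Gamma(\beta(k)).
\end{equation}
Moreover, $x(k)\in X_b^m$ implies that $\beta(k)$ lies in the upward closed set
\[
D_m:=\{r\in\Rp^N:r_i\geq\lambda_i\text{ for at least $m$ indices }i\}.
\]
\emph{We assume throughout that $\gamma\notin D_m$}, since otherwise the data allow an unsafe initial state. For $m=N$, this follows from the hypotheses of \cite[Theorem 5.2]{JLZ21}.

\begin{definition}
The \emph{worst-case risk} $\risk_m(T)$ of the data $(\Gamma,\gamma,\lambda)$ is the supremum of the probability in \eqref{eq:ville}. It is taken over all interconnected POMDPs that have LCBFs with these data and run the associated controllers, and over all $x(0),\hat x(0)\in X_a$.
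\end{definition}

To bound $\risk_m(T)$ from below we use finite Markov chains whose states $q$ carry labels $b(q)\in\Rp^N$. Such a chain is \emph{admissible} if it starts in a fixed state with label $\gamma$ and if, from every state $q$, the mean of the next label is at most $\Gamma(b(q))$. States whose transitions we leave unspecified move to an absorbing state with label $0$.

\begin{lemma}\label{lem:real}
For every admissible chain $q(\cdot)$, there is an interconnected POMDP with data $(\Gamma,\gamma,\lambda)$ in which $x_i(k)\in X_{b_i}$ if and only if $b_i(q(k))\geq\lambda_i$. In particular, $\risk_m(T)$ is at least the probability that the label visits $D_m$ by time $T$.
\end{lemma}

This lemma and the results of Sections~\ref{sec:comp} and~\ref{sec:compute} are proved in the Appendix.

\begin{example}\label{ex:fail}
Take $N=2$ and the max form with all four gains equal to $0.9s$, $\psi=0$, $\gamma_i=0.1$ and $\lambda_i=1$. The hypotheses of \cite[Theorem 5.2]{JLZ21} hold with $\sigma_i(s)=s$. That theorem would make $\max_i\B_i$ a supermartingale and give $\risk_2(T)\leq0.1$ for all $T$.

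Consider the chain that moves, five times, from a label with largest entry $M$ to $1.8M\ee_1$ or $1.8M\ee_2$ with equal probabilities. After these moves $0.9M=0.09\cdot1.8^5>1$, so it may then move to $(1,1)$. The chain is admissible, and hence $\risk_2(6)=1$.
\end{example}

\section{Compositional Construction of CBF}\label{sec:comp}
Concave functions of the LCBFs, unlike their maximum, can be passed through an expectation.

\begin{lemma}\label{lem:comp}
Let $V_0,\dots,V_{T-1}:\Rp^N\to[0,1]$ be concave, equal to $1$ on $D_m$, and such that $V_t\circ\Gamma\leq V_{t+1}$ for $t\leq T-2$. With $\beta=(\B_i(z_i))_{i\leq N}$, the functions
\begin{equation}\label{eq:cbf}
\B^0=\max\{\one_{D_m}(\beta),V_{T-1}(\Gamma(\beta))\},\qquad\B^k=V_{T-k}(\beta)\quad(1\leq k\leq T)
\end{equation}
form a CBF for $X_b^m$ with bound $V_{T-1}(\Gamma(\gamma))$.
\end{lemma}

We now build such functions from scalar ones. Choose $\ell\in(0,\infty]^N$ with $\sum_jr_j/\ell_j\geq1$ on $D_m$. The choice $\ell=m\lambda$ always works. Start from $\varphi_{j,0}(s)=\min\{1,s/\ell_j\}$, and put
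\[
\Phi_t(r)=\min\Big\{1,\sum_j\varphi_{j,t}(r_j)\Big\},\qquad p_t=\Phi_t(\psi).
\]
If $p_t=1$, let $\varphi_{j,t+1}=\varphi_{j,t}$. If $p_t<1$, let
\begin{equation}\label{eq:phi}
\varphi_{j,t+1}=\cav g_{j,t},\qquad
g_{j,t}(s)=\begin{cases}\dfrac{\Phi_t(\Gamma(s\ee_j))-p_t}{1-p_t},&s<\ell_j,\\[2mm]1,&s\geq\ell_j.\end{cases}
\end{equation}
The index $t$ counts the remaining time. The functions $\varphi_{j,t}$ take over the role of the scalings $\sigma_j^{-1}$, and they are concave by construction.

\begin{theorem}\label{thm:main}
Consider an interconnected POMDP whose subsystems have LCBFs with data $(\Gamma,\gamma,\lambda)$, in max or sum form, with $\gamma\notin D_m$.
\begin{enumerate}
\item[(a)] For arbitrary gains, formula \eqref{eq:cbf} with $V_t=1-(1-\Phi_t)\prod_{n<t}(1-p_n)$ defines a CBF for $X_b^m$ with bound
\begin{equation}\label{eq:delta}
\delta_T=1-\big(1-\Phi_{T-1}(\Gamma(\gamma))\big)\prod_{t=0}^{T-2}(1-p_t).
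\end{equation}
\item[(b)] If all gains are star-shaped, then $\Phi_t(r)=\min\{1,\sum_jr_j/\theta_{j,t}\}$, where $\theta_{j,0}=\ell_j$ and, as long as $p_t<1$,
\begin{equation}\label{eq:theta}
\theta_{j,t+1}=\sup\Big\{s\in[0,\ell_j):\ \sum_{i}\frac{\Gamma_i(s\ee_j)}{\theta_{i,t}}\leq1\Big\}.
\end{equation}
Once $p_t=1$, the numbers $\theta_{j,t}$ stay constant.
\item[(c)] If all gains are star-shaped, $m=1$ and $\ell=\lambda$, then
\[
\risk_1(T)=\delta_T\qquad\text{for every }T\geq1,
\]
and the supremum defining $\risk_1(T)$ is attained.
\end{enumerate}
\end{theorem}

A small-gain condition enters only when one asks for a guarantee over all horizons.

\begin{corollary}\label{cor:sg}
Let the gains be star-shaped and $\gamma_i<\lambda_i<\infty$ for all $i$. Consider the following conditions on a vector $\theta$:
\begin{equation}\label{eq:sg}
\sum_i\frac{\psi_i}{\theta_i}<1,\qquad 0<\theta_j\leq\lambda_j\quad\text{and}\quad\sum_i\frac{\Gamma_i(\theta_j\ee_j)}{\theta_i}\leq1\quad\text{for all }j.
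\end{equation}
\begin{enumerate}
\item[(a)] If $\theta$ solves \eqref{eq:sg}, then for all $T\geq1$,
\[
1-\risk_1(T)\geq\Big(1-\sum_i\frac{\Gamma_i(\gamma)}{\theta_i}\Big)\Big(1-\sum_i\frac{\psi_i}{\theta_i}\Big)^{T-1}.
\]
In that case there is a largest solution $\theta^*$. If $\sum_i\Gamma_i(\gamma)/\theta_i^*<1$, then $(1-\risk_1(T))^{1/T}\to1-\sum_i\psi_i/\theta_i^*$.
\item[(b)] If \eqref{eq:sg} has no solution and $\Gamma_i(\gamma)>0$ for all $i$, then $(1-\risk_1(T))^{1/T}\to0$.
\end{enumerate}
\end{corollary}

Thus, when in addition all $\kappa_{ii}$ are nonzero, solvability of \eqref{eq:sg} is necessary and sufficient for a guarantee $1-\risk_1(T)\geq Cc^T$, with $C,c>0$, to hold for some $\gamma$ with positive entries. The condition involves the gains at a single point only.

\begin{remark}
For linear gains, $\psi=0$ and $\ell=\lambda$, the weights $v_{j,t}=1/\theta_{j,t}$ obey
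\[
v_{j,t+1}=\max\{1/\lambda_j,(K^\top v_t)_j\},\qquad\text{and}\qquad\risk_1(T)=\min\{1,v_{T-1}^\top\Gamma(\gamma)\}.
\]
Condition \eqref{eq:sg} then reduces to the familiar sum-type condition $K^\top v\leq v$. Even when it is solvable, fixed weights can lose a factor exponential in $N$. Take a cascade with $K_{ii}=K_{i,i-1}=0.9$, $\gamma_i=\bar\gamma<1$, $\lambda_N=1$ and all other $\lambda_i=\infty$. Fixed weights with $K^\top v\leq v$ and $v_N\geq1$ satisfy $v_{i-1}\geq9v_i$, so their bound $v^\top\gamma$ is at least $9^{N-1}\bar\gamma$. The recursion gives $\sum_jv_{j,t+1}\leq1.8\sum_jv_{j,t}+0.1$, and so $\risk_1(T)\leq2^{T-1}\bar\gamma$ for every $N$.
\end{remark}

\begin{remark}
The bound \eqref{eq:delta} uses only \eqref{eq:drift}, a safe initial set, and the inequality $\sum_j\beta_j/\ell_j\geq1$ on the unsafe set. In the second scheme of \cite{JLZ21}, each subsystem has a barrier function for its estimator and a simulation function for its estimation error, and an unsafe $x_i$ forces one of the two up to its threshold. Whenever these $2N$ functions jointly satisfy \eqref{eq:drift} under one controller, \eqref{eq:delta} applies to them, with $\ell$ equal to $m$ times the thresholds.
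\end{remark}

We turn to the exact risk for general $m$. Part (a) below adapts the envelope method of \cite{BN14} to our setting. It involves functions of $N$ variables, and is not an efficient algorithm. For part (b), let all $\lambda_i$ be finite, $\Lambda=\operatorname{diag}(\lambda)$ and $S_0=1$. Consider the following program in $S_k\in\Rp$ and $\mu_k,u_k\in\Rp^N$, $1\leq k\leq T$:
\begin{equation}\label{eq:prog}
\begin{aligned}
\text{maximize}\quad&1-S_T\\
\text{subject to}\quad&u_{k,i}\leq S_{k-1}-S_k\ \text{ for all }i,\qquad\textstyle\sum_iu_{k,i}=m(S_{k-1}-S_k),\\
&\mu_1+\Lambda u_1\leq\Gamma(\gamma),\\
&\mu_{k+1}+\Lambda u_{k+1}\leq S_k\Gamma(\mu_k/S_k)\qquad(1\leq k<T).
\end{aligned}
\end{equation}
The last right-hand side is read as $0$ when $S_k=0$.

\begin{theorem}\label{thm:all}
Let $1\leq m\leq N$ and $\gamma\notin D_m$.
\begin{enumerate}
\item[(a)] For arbitrary gains, put $V_0=\cav\one_{D_m}$ and $V_{t+1}=\cav\max\{\one_{D_m},V_t\circ\Gamma\}$. Then \eqref{eq:cbf} is a CBF whose bound $V_{T-1}(\Gamma(\gamma))$ equals $\risk_m(T)$.
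\item[(b)] If $\Gamma$ is in sum form with concave gains and all $\lambda_i$ are finite, then \eqref{eq:prog} is a convex program with value $\risk_m(T)$.
\end{enumerate}
\end{theorem}

\section{Computation of the Worst-Case Risk}\label{sec:compute}
The sum in \eqref{eq:theta} equals $p_t+\sum_{i:\kappa_{ij}\neq0}(\Gamma_i(s\ee_j)-\psi_i)/\theta_{i,t}$. Each subsystem therefore solves one monotone scalar equation, which involves only the subsystems it influences and the shared number $p_t$. For linear gains the equation is piecewise linear, and its breakpoints $\psi_i/K_{ij}$ do not depend on $t$. After sorting them once, $\delta_T$ is obtained in $O(T(N+n_\kappa))$ arithmetic operations, where $n_\kappa$ is the number of nonzero gains.

For linear gains in sum form, the last right-hand side of \eqref{eq:prog} can be replaced by $S_k\psi+K\mu_k$. This changes the constraint only when $S_k=0$. In that case the objective equals $1$ and all later variables can be set to zero, so the value is unchanged. The result is a linear program with $O(NT)$ variables.

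The next theorem covers the remaining entries of the table in the Introduction.

\begin{theorem}\label{thm:hard}
The following hold already for $T=2$.
\begin{enumerate}
\item[(a)] For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish $\risk_N(2)=1$ from $\risk_N(2)\leq\epsilon$. This is so for the max form with $\psi=0$ and all gains in $\{0,s/2\}$, and also for the sum form with convex polynomial gains.
\item[(b)] Computing $\risk_1(2)$ is NP-hard for the max form with concave, piecewise linear gains bounded by $s/2$ and levels $\lambda_i\in\{1,\infty\}$.
\end{enumerate}
\end{theorem}

The max-form instances in (a) satisfy all hypotheses of \cite[Theorem 5.2]{JLZ21}. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time repair of that theorem is therefore always within a constant factor of the best bound for the product unsafe set. For linear gains, a linear program is nevertheless optimal up to a polylogarithmic factor in the \emph{gain operator}.

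\begin{proposition}\label{prop:lp}
Let $\Gamma$ be in max form with linear gains, let every row and column of $K$ have at most $d\geq1$ nonzero entries, and let all $\lambda_i$ be finite. Let $\bar\delta$ be the value of \eqref{eq:prog} with its last right-hand side replaced by $S_k\psi+K\mu_k$. Then
\[
\risk_m(T)\leq\bar\delta\leq\risk_m^L(T),\qquad L=16\big(1+\ln(2d)\big)^2,
\]
where $\risk_m^L(T)$ is the worst-case risk of the data $(L\Gamma,\gamma,\lambda)$.
\end{proposition}

\section{Case Study}
We revisit the platoon of $N=1000$ vehicles in \cite[Section 7]{JLZ21}, taking the local certificates reported there as given. They are in max form, with
\[
K_{ii}=0.95,\quad K_{i,i-1}=0.002,\quad\psi_i=0.001,\quad\gamma_i=0.12,\quad\lambda_i=1,\quad T=10.
\]
Thus $\Gamma_i(\gamma)=0.114$. The guarantee claimed in \cite{JLZ21} is that $X_b^{1000}$ is avoided with probability at least $87.12\%$.

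Let $m\geq114$ and $\ell=m\lambda$. Since $\sum_i\Gamma_i(m\ee_j)\leq0.952m+1\leq m$, recursion \eqref{eq:theta} gives $\theta_{j,t}=m$ for all $j$ and $t$. Theorem~\ref{thm:main} then yields the upper bound in
\[
\risk_m(10)=1-\Big(1-\frac{114}{m}\Big)\Big(1-\frac1m\Big)^9,\qquad114\leq m\leq1000.
\]
For the lower bound, let the label jump to the indicator vector of a uniformly random $m$-set, with probability $114/m$ from $\gamma$ and $1/m$ from $0$, and let it move to $0$ otherwise. This chain is admissible. So the optimal guarantee is $87.80\%$ for $m=1000$ and $75.82\%$ for $m=500$, rounded down. For $m\leq114$, these data imply no positive guarantee.

The data also protect each individual vehicle $i$. Take $m=1$, keep $\lambda_i=1$, and set $\lambda_j=\infty$ for $j\neq i$. With $v_{j,t}=1/\theta_{j,t}$, recursion \eqref{eq:theta} implies
\[
v_{j,t+1}\leq\max\big\{1/\lambda_j,\ (K^\top v_t)_j/(1-p_t)\big\}.
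\]
Let $a_t=\sum_{j\neq i}v_{j,t}$, so that $a_0=0$. As long as $v_{i,t}=1$ and $a_t\leq0.015$, we get $p_t\leq0.001015$, $v_{i,t+1}=1$ and $a_{t+1}\leq0.002003+0.953a_t$. Iterating gives $a_t\leq0.015$ for all $t\leq9$. Hence any given vehicle stays safe with probability at least
\[
(1-0.114\cdot1.015)(1-0.001015)^9>87.62\%.
\]
This exceeds the figure claimed in \cite{JLZ21} for the much weaker requirement that the $1000$ vehicles are never all unsafe at once.

\section{Conclusions}
We constructed time-varying barrier functions for networks of POMDPs without small-gain or concavity assumptions. With arbitrarily dependent noises, the explicit construction is optimal for star-shaped gains and the requirement that every subsystem stays safe. For concave gains in sum form, a convex program gives the optimal bound for any number of unsafe subsystems. The other cases in our table are NP-hard. The optimality statements concern only the information in $(\Gamma,\gamma,\lambda)$. Independence of the noises, supply rates or further knowledge of the dynamics may permit smaller bounds, and we have not determined the exact risk under such additional information.

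\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Identify the state set $Q$ of the chain with a finite subset of $\mathbb R$. Put $b=0$ outside $Q$, and fix a point $\dagger\in\mathbb R\setminus Q$. Let $\xi$ be uniform on $[0,1]$. Choose $F$ such that $F(q,\xi)$ has the law of the successor of $q$ for $q\in Q$, and $F(q,\xi)=\dagger$ for $q\notin Q$.

All subsystems receive the same noise $\varsigma_{1_i}(k)=\xi(k)$. Each has $X_i=\mathbb R$, a single control value, the measurement $y_{2_i}=x_i$, and the estimator $\hat f_i\equiv\dagger$. Every block of $h_{1_i}$ equals $H_i(x)=(\alpha_i^{-1}(b_i(x)))^{1/2}$. The dynamics are
\[
x_i^+=\begin{cases}F(x_i,\xi)&\text{if }w_{ij}=H_j(x_i)\text{ for all }j\in\mathcal N_i,\\ \dagger&\text{otherwise.}\end{cases}
\]
Put $X_{a_i}=\{q(0)\}$, $X_{b_i}=\{x:b_i(x)\geq\lambda_i\}$ and $\B_i(z_i)=\max\{b_i(x_i),b_i(\hat x_i)\}$.

The first two conditions of Definition~\ref{def:lcbf} are immediate. For the third, note that $\B_i(z_i^+)=0$ unless $x_i\in Q$ and the first case of the dynamics applies. In that case $r_j\geq b_j(x_i)$ for all $j\in\mathcal N_i\cup\{i\}$, so admissibility gives
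\[
\EE\,\B_i(z_i^+)=\EE\,b_i(F(x_i,\xi))\leq\Gamma_i(b(x_i))\leq\Gamma_i(r).
\]
If all subsystems of the interconnection are in the same state, the first case applies to each, and they move to the same next state. By induction, all $x_i(k)$ coincide with one copy of $q(k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
If $x\in X_b^m$, then $\beta\in D_m$ and every $\B^k$ equals $1$. If $x,\hat x\in X_a$, then $\beta\leq\gamma$. Hence $\beta\notin D_m$ and $\B^0\leq V_{T-1}(\Gamma(\gamma))$. Finally, let $k<T$ and $t=T-k-1$, and let $\beta^+$ be the vector of LCBF values at $z^+$. As in \eqref{eq:drift}, $\EE\beta^+\leq\Gamma(\beta)$. Jensen's inequality and monotonicity give
\[
\EE\,\B^{k+1}(z^+)=\EE V_t(\beta^+)\leq V_t(\EE\beta^+)\leq V_t(\Gamma(\beta))\leq\B^k(z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Each $g_{j,t}$ takes values in $[0,1]$ and vanishes at $0$. By \eqref{eq:cav}, each $\varphi_{j,t}$ is therefore a concave function into $[0,1]$ that vanishes at $0$ and equals $1$ on $[\ell_j,\infty)$. It follows that $\varphi_{j,t}\geq\varphi_{j,0}$. So $\Phi_t$ and $V_t$ are concave, take values in $[0,1]$, and equal $1$ on $D_m$. By Lemma~\ref{lem:comp}, it remains to prove $V_t\circ\Gamma\leq V_{t+1}$. This follows from
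\begin{equation}\label{eq:step}
\Phi_t(\Gamma(r))\leq p_t+(1-p_t)\Phi_{t+1}(r)\qquad(r\in\Rp^N),
\end{equation}
which we now establish. For each $i$,
\begin{equation}\label{eq:subadd}
\varphi_{i,t}(\Gamma_i(r))-\varphi_{i,t}(\psi_i)\leq\sum_j\big[\varphi_{i,t}(\Gamma_i(r_j\ee_j))-\varphi_{i,t}(\psi_i)\big].
\end{equation}
In max form, this holds because the left side is one of the nonnegative summands. In sum form, it holds because $s\mapsto\varphi_{i,t}(\psi_i+s)-\varphi_{i,t}(\psi_i)$ is concave and zero at $0$, hence subadditive.

Inequality \eqref{eq:step} is trivial if $p_t=1$ or $\Phi_{t+1}(r)=1$. Otherwise $g_{j,t}(r_j)\leq\varphi_{j,t+1}(r_j)<1$ for every $j$. Then $r_j<\ell_j$, and the truncation at $1$ is inactive in $\Phi_t(\Gamma(r_j\ee_j))$, in $p_t$ and in $\Phi_{t+1}(r)$. Summing \eqref{eq:subadd} over $i$ gives
\begin{align*}
\Phi_t(\Gamma(r))-p_t&\leq\sum_j\big[\Phi_t(\Gamma(r_j\ee_j))-p_t\big]\\
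&=(1-p_t)\sum_jg_{j,t}(r_j)\leq(1-p_t)\Phi_{t+1}(r).
\end{align*}

(b) We show by induction that $\varphi_{j,t}(s)=\min\{1,s/\theta_{j,t}\}$ with $0<\theta_{j,t}\leq\ell_j$. This implies the formula for $\Phi_t$. Only the induction step with $p_t<1$ needs an argument. Fix $j$, and put
\[
G(s)=\frac1{1-p_t}\sum_i\frac{\Gamma_i(s\ee_j)-\psi_i}{\theta_{i,t}}.
\]
Each numerator is either $\kappa_{ij}(s)$ or $\max\{0,\kappa_{ij}(s)-\psi_i\}$, and both are star-shaped. So $G$ is continuous, nondecreasing and star-shaped, with $G(0)=0$. We have $g_{j,t}=\min\{1,G\}$ on $[0,\ell_j)$, and the number defined in \eqref{eq:theta} is $\theta=\sup\{s<\ell_j:G(s)\leq1\}>0$.

If $\theta=\infty$, then $\ell_j=\infty$ and $G$ is bounded. A bounded nonnegative star-shaped function vanishes, so $\varphi_{j,t+1}=0$, as required. If $\theta<\infty$, continuity gives
\begin{equation}\label{eq:root}
G(\theta)\leq1,\qquad\text{with equality if }\theta<\ell_j.
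\end{equation}
Hence $g_{j,t}=1$ on $[\theta,\infty)$, while $g_{j,t}(s)\leq G(s)\leq s/\theta$ for $s<\theta$. Thus $\min\{1,s/\theta\}$ is a concave majorant of $g_{j,t}$. It is the least one, because it agrees with $g_{j,t}$ at $0$ and on $[\theta,\infty)$ and is affine in between.

(c) Part (a) and \eqref{eq:ville} give $\risk_1(T)\leq\delta_T$. By Lemma~\ref{lem:real}, it suffices to find an admissible chain that visits $D_1$ by time $T$ with probability at least $\delta_T$.

At time $0$ the label is $\gamma$. For each time $k\in\{1,\dots,T\}$ there is one \emph{idle} state with label $0$. There is also an \emph{active} state $(k,j)$ with label $\theta_{j,T-k}\ee_j$, for each $j$ with $\theta_{j,T-k}<\infty$. Given a state at time $k<T$ with label $r$, put
\[
t=T-k-1,\qquad a_i=\Gamma_i(r)/\theta_{i,t}.
\]
Move to $(k+1,i)$ with probability $a_i/\max\{1,\sum_na_n\}$, and to the idle state otherwise. The mean of the $i$th coordinate of the next label is at most $\Gamma_i(r)$, so the chain is admissible. The next state is active with probability $\min\{1,\sum_ia_i\}=\Phi_t(\Gamma(r))$.

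Consider an active state $(k,j)$ whose label $r$ is not in $D_1$. Then $\theta_{j,T-k}<\lambda_j=\theta_{j,0}$, so $k<T$. With $t=T-k-1$, we have $\Phi_t(\Gamma(r))=1$. This follows from \eqref{eq:root} if $p_t<1$, and from $\Gamma(r)\geq\psi$ if $p_t=1$. So the next state is again active, with probability one. Every active state at time $T$ has its label in $D_1$. Consequently, a path that is ever active visits $D_1$ by time $T$, almost surely. The probability of never being active is
\[
\big(1-\Phi_{T-1}(\Gamma(\gamma))\big)\prod_{t=0}^{T-2}\big(1-\Phi_t(\Gamma(0))\big)=1-\delta_T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sg}]
Take $\ell=\lambda$, and write $\theta^t=(\theta_{j,t})_j$. The right side of \eqref{eq:theta} is nondecreasing in $\theta^t$, and $\theta^1\leq\theta^0$. So $\theta^t$ decreases to a limit $\theta^*$, and $p_t$ increases to a limit $p^*$. Suppose that $\theta^*$ has positive entries and $p^*<1$. By \eqref{eq:root}, $\sum_i\Gamma_i(\theta_{j,t+1}\ee_j)/\theta_{i,t}\leq1$ for all $j$ and $t$. Letting $t\to\infty$ shows that $\theta^*$ then solves \eqref{eq:sg}.

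(a) If $\theta$ solves \eqref{eq:sg}, induction on \eqref{eq:theta} gives $\theta^t\geq\theta$ and $p_t\leq\sum_i\psi_i/\theta_i<1$. Theorem~\ref{thm:main}(c) yields the inequality. Moreover $\theta^*\geq\theta$ and $p^*<1$, so $\theta^*$ is the largest solution. If $\sum_i\Gamma_i(\gamma)/\theta_i^*<1$, the factor $1-\Phi_{T-1}(\Gamma(\gamma))$ in \eqref{eq:delta} has a positive limit. The geometric mean of the other factors tends to $1-p^*=1-\sum_i\psi_i/\theta_i^*$.

(b) Without a solution, either $p^*=1$ or $\theta_i^*=0$ for some $i$. In the first case the geometric mean of the factors $1-p_t$ tends to $0$. In the second case $\Gamma_i(\gamma)>0$ gives $\Phi_{T-1}(\Gamma(\gamma))=1$ for all large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(a) Lemma~\ref{lem:comp} gives the CBF and the upper bound. For the lower bound, fix $\epsilon>0$. We claim that for all $t\geq0$ and $g\in\Rp^N$ there is a finitely valued random sequence $Y_0,\dots,Y_t$ in $\Rp^N$ such that
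\begin{itemize}
\item $\EE Y_0=g$ and $\EE[Y_{n+1}\mid Y_0,\dots,Y_n]\leq\Gamma(Y_n)$;
\item the sequence visits $D_m$ with probability at least $V_t(g)-(t+1)\epsilon$.
\end{itemize}
For $t=0$ this is \eqref{eq:cav}. For $t\geq1$, use \eqref{eq:cav} to choose $Y_0$ with mean $g$ and
\[
\EE\max\{\one_{D_m}(Y_0),V_{t-1}(\Gamma(Y_0))\}\geq V_t(g)-\epsilon.
\]
Given $Y_0$, continue with the sequence constructed for $t-1$ and $\Gamma(Y_0)$. This proves the claim.

Take $t=T-1$ and $g=\Gamma(\gamma)$, and prepend the label $\gamma$. The histories of the resulting sequence are the states of an admissible chain. Now apply Lemma~\ref{lem:real} and let $\epsilon\to0$.

(b) Each component of $\Gamma$ is concave, so $S\Gamma(\mu/S)$ is positively homogeneous and superadditive for $S>0$. Since $\Gamma$ is nondecreasing, both properties persist when this function is extended by $0$ to $S=0$. Hence the program is convex.

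Given a network, let $\tau\geq1$ be the first time at which $\beta(k)\in D_m$. On $\{\tau<\infty\}$, let $A$ consist of the $m$ smallest indices with $\beta_i(\tau)\geq\lambda_i$. Put
\[
S_k=\PP[\tau>k],\qquad\mu_k=\EE[\beta(k)\one_{\tau>k}],\qquad u_{k,i}=\PP[\tau=k,\ i\in A].
\]
The constraints on $u_k$ hold by construction. By \eqref{eq:drift},
\[
\mu_{k+1}+\Lambda u_{k+1}\leq\EE[\beta(k+1)\one_{\tau>k}]\leq\EE[\Gamma(\beta(k))\one_{\tau>k}].
\]
The last term is at most $\Gamma(\gamma)$ for $k=0$. For $k\geq1$ it is at most $S_k\Gamma(\mu_k/S_k)$ by Jensen's inequality, and the $\mu_k$ are finite by induction. So this point is feasible, and the value of \eqref{eq:prog} is at least $\risk_m(T)$.

Conversely, take a feasible point. If $S_{k-1}>S_k$, then $u_k/(S_{k-1}-S_k)$ lies in $\{u\in[0,1]^N:\sum_iu_i=m\}$. The vertices of this polytope are the indicator vectors of $m$-sets, so the point equals $\EE\one_{A_k}$ for a random $m$-set $A_k$.

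Let $q_0$ have label $\gamma$. For $k\geq1$ with $S_k>0$, let $q_k$ have label $\mu_k/S_k$. From $q_{k-1}$, move to $q_k$ with probability $S_k/S_{k-1}$, and otherwise to a state with label $\Lambda\one_{A_k}\in D_m$. The mean of the next label is at most $(\mu_k+\Lambda u_k)/S_{k-1}$, so the chain is admissible. It visits $D_m$ by time $T$ with probability at least $1-S_T$, and Lemma~\ref{lem:real} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(a) We use the following case of the main theorem of \cite{GL18}. For every $n\geq2$ there is an integer $\nu$ such that, given a $\nu$-uniform hypergraph $(\mathcal V,\mathcal E)$, it is NP-hard to distinguish between these two cases:
\begin{itemize}
\item[(Y)] $\mathcal V$ has an $n$-colouring in which every hyperedge contains every colour;
\item[(N)] every set containing at least half of the vertices contains a hyperedge.
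\end{itemize}
Fix $n>4/\epsilon$. We may assume $\mathcal E\neq\emptyset$. Introduce a subsystem $0$, one subsystem per vertex, and one per hyperedge. Let $\psi=0$ and $\lambda_i=1$. Let $\gamma_0=4/n$ and all other $\gamma_i=0$. Use the gain $s/2$ on the diagonal and between any two members of $\{0\}\cup\mathcal V$. For $v\in E\in\mathcal E$, let $\kappa_{Ev}(s)=s/2$ in max form, and $\kappa_{Ev}(s)=s^\nu/\nu$ in sum form. All other gains are zero. In both forms, $\Gamma_v(\gamma)=2/n$ and $\Gamma_E(\gamma)=0$.

In case (Y), move from $\gamma$ to $2\cdot\one_C$, where $C$ is a uniformly random colour class. Since $C$ is nonempty and meets every hyperedge, all entries of $\Gamma(2\cdot\one_C)$ are at least $1$. Move next to the all-ones label. This chain is admissible, so $\risk_N(2)=1$.

In case (N), consider any network with these data. Since $\beta_E(0)=\beta_E(1)=0$ almost surely, $D_N$ is not visited before time $2$. In both forms, Markov's inequality gives
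\[
\PP[\beta_E(2)\geq1\mid\mathcal F_1]\leq\min\{1,\Gamma_E(\beta(1))\}\leq\max_{v\in E}\beta_v(1).
\]
Hence $\PP[\beta(2)\in D_N]\leq\EE M$, where $M=\min_{E}\max_{v\in E}\beta_v(1)$. The set $\{v:\beta_v(1)<M\}$ contains no hyperedge, so more than half of the vertices satisfy $\beta_v(1)\geq M$. Therefore
\[
\EE M\leq\frac2{|\mathcal V|}\sum_v\EE\beta_v(1)\leq\frac4n<\epsilon.
\]

(b) Computing the size $c$ of a maximum cut of a graph $(\mathcal V,\mathcal E)$ is NP-hard \cite{GJS76}. The idea of encoding cuts in a worst-case expectation with given marginals is known from correlation-robust optimization \cite{ADSY10}.

Introduce a subsystem with $\psi_v=1/2$ and $\lambda_v=\infty$ for each vertex, and one with $\psi_E=0$ and $\lambda_E=1$ for each edge. Let $\gamma=0$. The only nonzero gains are $\kappa_{ii}(s)=s/2$ and
\[
\kappa_{Ev}(s)=\frac{s+\min\{s,1\}}{4|\mathcal E|}\qquad(v\in E).
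\]
In any network with these data, $\beta_E(1)=0$ almost surely and $\EE\beta_v(1)\leq1/2$. Put $\bar\beta_v=\min\{\beta_v(1),1\}$. For $E=\{u,v\}$ with $\beta_u(1)\geq\beta_v(1)$,
\[
4|\mathcal E|\,\Gamma_E(\beta(1))=\beta_u(1)+\bar\beta_u\leq\beta_u(1)+\beta_v(1)+|\bar\beta_u-\bar\beta_v|.
\]
The sum of $|\bar\beta_u-\bar\beta_v|$ over all edges is the integral, over $s\in[0,1]$, of the size of the cut $\{v:\bar\beta_v>s\}$. It is therefore at most $c$. The union bound and Markov's inequality give $\risk_1(2)\leq(|\mathcal E|+c)/(4|\mathcal E|)$.

For equality, let $C$ be one side of a maximum cut. Move first to $r=\one_C$ or $r=\one_{\mathcal V\setminus C}$, with equal probabilities. Then move to $\ee_E$ with probability $\Gamma_E(r)$, for each edge $E$, and to $0$ otherwise. Here $\Gamma_E(r)=1/(2|\mathcal E|)$ if $E$ meets the chosen side, and $\Gamma_E(r)=0$ if not. This chain is admissible. On average $(|\mathcal E|+c)/2$ edges meet the chosen side, so the upper bound is attained. Thus $\risk_1(2)$ determines $c$.
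\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
Since $\Gamma(r)\leq\psi+Kr$, the point built from a network in the proof of Theorem~\ref{thm:all}(b) is feasible for the linear program. This gives the first inequality.

For the second, we show that for every $r\in\Rp^N$ there is a finitely valued random vector $\tilde r\geq0$ with
\begin{equation}\label{eq:round}
\EE\tilde r\leq\tfrac L2\,r,\qquad\max_jK_{ij}\tilde r_j\geq(Kr)_i\ \text{ for all $i$ and all outcomes}.
\end{equation}
We use random sampling followed by alteration, a standard device \cite{AS16}. Let $a=8\ln(2d)$. Let $Z_j\in\{1,\dots,2d\}$ be independent, with $\PP[Z_j\geq n]=\min\{1,a/n\}$ for $1\leq n\leq2d$. Then $\EE Z_j\leq a(1+\ln(2d))$.

Fix a row $i$ with $(Kr)_i>0$, and put $\pi_j=K_{ij}r_j/(Kr)_i$. Call $j$ \emph{heavy} if $\pi_j\geq1/(2d)$. At most $d$ of the $\pi_j$ are nonzero, so the heavy ones sum to at least $1/2$. For heavy $j$ we have $\lceil1/\pi_j\rceil\leq\min\{2d,2/\pi_j\}$, and hence $\PP[\pi_jZ_j<1]\leq e^{-a\pi_j/2}$. Say that the row \emph{fails} if $\pi_jZ_j<1$ for all $j$. This has probability at most $e^{-a/4}=(2d)^{-2}$.

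For each failing row, raise $Z_j$ to $2d$ for one of its heavy indices. Afterwards no row fails. Each index belongs to at most $d$ rows, so $\EE Z_j$ grows by at most $d\cdot2d\cdot(2d)^{-2}=1/2$. It thus remains below $8(1+\ln(2d))^2=L/2$. The vector with entries $\tilde r_j=Z_jr_j$ satisfies \eqref{eq:round}.

Now take a feasible point of the linear program and form the chain in the proof of Theorem~\ref{thm:all}(b). For $k\geq1$, split $q_k$ into finitely many states, so that its label $r=\mu_k/S_k$ is replaced by a freshly drawn $\tilde r$. From the initial state, the mean of the next label is at most $\frac L2\Gamma(\gamma)$. From a state with label $\tilde r$, it is at most
\[
\tfrac L2(\psi+Kr)\leq L\,\Gamma(\tilde r),
\]
by \eqref{eq:round}. So the chain is admissible for $L\Gamma$. It visits $D_m$ by time $T$ with probability at least $1-S_T$, and Lemma~\ref{lem:real} completes the proof.
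\end{proof}

\end{document}
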